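\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Convergence of Adam with an Exact Constant Step Size in Non-Convex Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Convergence of Adam}
\institute{}
\maketitle

\begin{abstract}
Mazumder, Sabharwal, Tayal, Kumar and Rathore state that Adam, run with one explicit constant step size, reaches an approximately critical point of a non-convex loss. They treat exact gradients and sign-consistent stochastic gradients in two separate proofs. \textbf{(i)} We derive both theorems from a single elementary argument of about a page. Its main observation is that every gradient stored in the momentum gives a non-ascent direction at the point where it was computed, whatever the diagonal pre-conditioner. \textbf{(ii)} The argument uses only their one-sided smoothness assumption, and it holds for all $\beta_1,\beta_2\in[0,1)$ and every shift $\rho>0$. The original proofs need a small $\beta_1$ and an unstated lower bound on $\rho$. \textbf{(iii)} A few more lines give an explicit running time throughout the range of the original proofs and, for Lipschitz gradients, the rate $\mathcal{O}(T^{-1/4})$ for all parameters.
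\keywords{Adam \and constant step size \and momentum \and non-convex \and convergence}
\end{abstract}

\section{Introduction}
\label{sec:intro}
Training a model usually means minimising an average $\Loss=\frac1m\sum_{j=1}^m\Loss_j$ of non-convex losses on $\R^d$. Adam~\cite{kingma} does this by moving against a running average of gradients, rescaled in each coordinate. We study the version without bias correction (\textbf{Algorithm}~\ref{alg:adam}) that is analysed by \emph{Mazumder et al.}~\cite{source}.

\begin{algorithm}
\caption{Adam with a constant step size}
\label{alg:adam}
\KwIn{Horizon $T$, step size $\alpha$, $\beta_1,\beta_2\in[0,1)$, shift $\rho>0$, starting point $\bw_0$}
$\bmo_0=\bv_0=\mathbf{0}$, \ $\bw_1=\bw_0$\\
\For{$t=1,\dots,T$}{
Obtain $\bg_t$ from the gradient oracle at $\bw_t$\\
$\bmo_t=\beta_1\bmo_{t-1}+(1-\beta_1)\bg_t$\\
$\bv_t=\beta_2\bv_{t-1}+(1-\beta_2)\bg_t^2$ \ (coordinatewise square)\\
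$\bA_t=(\mathrm{diag}(\bv_t)^{1/2}+\rho\mathbf{I})^{-1}$\\
$\bw_{t+1}=\bw_t-\alpha\bA_t\bmo_t$
}
\end{algorithm}

Two features complicate the analysis. The momentum $\bmo_t$ contains old gradients, and the pre-conditioner $\bA_t$ is correlated with the gradients that it multiplies. \emph{Reddi et al.}~\cite{reddi} showed that stochastic Adam can indeed fail to converge. The positive results closest to ours fall into two groups.

\textbf{(B1) Small momentum}: \emph{De et al.}~\cite[Theorem 3.4]{de} proved that deterministic Adam, with suitable varying step sizes and gradients of norm at most $\gamma$, reaches gradient norm $\epsilon$ provided that
\begin{equation}
\label{eq:regime}
\beta_1<\frac{\epsilon}{\epsilon+\gamma}
\qquad\text{and}\qquad
\rho>\frac{\beta_1\gamma^2}{(1-\beta_1)\epsilon-\beta_1\gamma}.
\end{equation}
They also analysed stochastic RMSProp, which has no momentum, under the condition that all component gradients have the same signs~\cite[Theorem 3.1]{de}. \emph{Mazumder et al.}~\cite[Theorems 1 and 2]{source} treat Adam with a constant step size in both settings. They assume the first inequality in \eqref{eq:regime}. Their theorems are stated for every $\rho>0$, but the proofs also use the second inequality, which is equivalent to the positivity of their constant $\phi_2$.

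\textbf{(B2) Slowly varying gradients}: For Lipschitz gradients and general noise, \emph{D\'efossez et al.}~\cite{defossez} obtain convergence as $\beta_2\to1$, and \emph{Guo et al.}~\cite{guo} obtain it as $\beta_1\to1$. The former replace the pre-conditioner by a decorrelated surrogate, and the latter use a recursion for the mean squared error of the momentum. With exact gradients more is known. \emph{Wang et al.}~\cite{wang} prove the rate $\mathcal{O}(T^{-1/2})$ for $\beta_1^2<\beta_2$ under non-uniform smoothness. \emph{Ibragimov and Jentzen}~\cite{ibragimov} allow all $\beta_1,\beta_2$, for decaying steps and bounded trajectories of Kurdyka--\L{}ojasiewicz functions. All of these works use at least a locally Lipschitz gradient, which the hypotheses of~\cite{source} do not provide.

\textbf{NOTE}: We borrow three ideas. The sign condition, and its use to remove the pre-conditioner, come from~\cite{de}. Comparing each term of the momentum with the true gradient at the time it was sampled comes from~\cite{defossez}. Looking at a window of $\mathcal{O}(1/\alpha)$ iterations is standard in the ODE method of stochastic approximation; see~\cite{barakat} for Adam. Our contribution is the short proof obtained by combining them.

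\section{Motivation \& Contributions}
\label{sec:motivation}
The proofs in~\cite{source} allow every old gradient to point in the worst possible direction, so the newest gradient has to outweigh all the others. This leads to an argument by contradiction, to two auxiliary constants and to the restrictions \eqref{eq:regime}. For $\beta_1\ge1/2$ these restrictions force $\epsilon>\gamma$, in which case every point is already $\epsilon$-critical.

Old gradients are in fact nearly harmless. If $\bg_k$ has the same signs as $\nabla\Loss(\bw_k)$, then $\ip{\nabla\Loss(\bw_k)}{\bA\bg_k}\ge0$ for \emph{every} positive diagonal matrix $\bA$. This includes $\bA_t$, however it depends on $\bg_k$ and on later samples. So $\bg_k$ can work against descent at time $t$ only to the extent that the true gradient has changed since time $k$. With a small step size, this change is small over the memory of the momentum.

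\textbf{A summary of our contributions}:
\begin{enumerate}
\item We prove Theorems 1 and 2 of~\cite{source} together, with the same step size and with no restriction on $\beta_1$, $\beta_2$ or $\rho$.
\item The proof consists of a sign inequality, a telescoping sum and a continuity argument. It needs no surrogate pre-conditioner and no variance recursion. The conditional expectation of $\bA_t\bg_t$, which is the subject of Lemma~1 in~\cite{source}, is never computed.
\item We read off running-time bounds from the same two inequalities.
\end{enumerate}

\section{Convergence Guarantee for Adam with a Fixed Step Size}
\label{sec:converge}
We state the results here and prove them in the Appendix. All norms are Euclidean.

\subsection{Sufficient Conditions (SC) for Convergence}
\label{sec:SC}
Throughout, $\Loss:\R^d\to\R$ is differentiable and satisfies the following conditions for some $K,\gamma>0$.
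\begin{enumerate}
\item $\Loss$ has a minimiser $\bw^*$.
\item $\|\nabla\Loss(\bx)\|\le\gamma$ for all $\bx$.
\item For all $\bx,\by$,
\begin{equation}
\label{eq:smooth}
\Loss(\by)\le\Loss(\bx)+\ip{\nabla\Loss(\bx)}{\by-\bx}+\frac K2\|\by-\bx\|^2 .
\end{equation}
\end{enumerate}
Inequality \eqref{eq:smooth} is the definition of a ``$K$-Lipschitz'' loss in~\cite{source}. It bounds the curvature from above only, so it is weaker than Lipschitz continuity of $\nabla\Loss$. The parameters $\beta_1,\beta_2\in[0,1)$ and $\rho>0$ are arbitrary, and the step size is that of~\cite{source}:
\begin{equation}
\label{eq:alpha}
\alpha=\sqrt{\frac{2\Delta}{K\delta^2T}},
\qquad\text{where}\quad
\Delta=\Loss(\bw_0)-\Loss(\bw^*),\quad\delta=\frac\gamma\rho .
\end{equation}

\begin{theorem}
\label{thm:det}
\textbf{Deterministic Adam.} Assume \textbf{SC} and let $\bg_t=\nabla\Loss(\bw_t)$. For every $\epsilon>0$ there is a natural number $T_0$ such that, for every horizon $T\ge T_0$, Algorithm~\ref{alg:adam} with step size \eqref{eq:alpha} satisfies
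\[
\min_{1\le t\le T}\|\nabla\Loss(\bw_t)\|\le\epsilon .
\]
\end{theorem}

\begin{theorem}
\label{thm:sto}
\textbf{Stochastic Adam.} Assume \textbf{SC}, and let $\Loss=\frac1m\sum_{j=1}^m\Loss_j$, where each $\Loss_j$ is differentiable with $\|\nabla\Loss_j\|\le\gamma$. Suppose that $\mathrm{sign}\,\nabla\Loss_r(\bx)=\mathrm{sign}\,\nabla\Loss_s(\bx)$ coordinatewise for all $r,s,\bx$, with $\mathrm{sign}\,0=1$. Let $\bg_t=\nabla\Loss_{j_t}(\bw_t)$, where the $j_t$ are independent and uniform on $\{1,\dots,m\}$. For every $\epsilon>0$ there is a natural number $T_0$ such that, for every horizon $T\ge T_0$, Algorithm~\ref{alg:adam} with step size \eqref{eq:alpha} satisfies
\[
\min_{1\le t\le T}\E\|\nabla\Loss(\bw_t)\|\le\epsilon .
\]
\end{theorem}

\begin{theorem}
\label{thm:time}
\textbf{Running time.} The following hold in the setting of either theorem.
\begin{enumerate}
\item[(a)] If $c=\frac{1-\beta_1}{\rho+\gamma}-\frac{\beta_1\delta}{\epsilon}$ is positive, which is equivalent to \eqref{eq:regime}, then any natural number $T_0\ge 2K\delta^2\Delta/(c^2\epsilon^4)$ will do.
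\item[(b)] If $\|\nabla\Loss(\bx)-\nabla\Loss(\by)\|\le K\|\bx-\by\|$ for all $\bx,\by$, then for all $\beta_1,\beta_2,\rho$ and all $T\ge1$,
\[
\min_{1\le t\le T}\E\|\nabla\Loss(\bw_t)\|
\le\frac{\sqrt{\rho+\gamma}}{1-\beta_1}\left(\frac{2K\delta^2\Delta}{T}\right)^{1/4}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1}: Theorem~\ref{thm:sto} lists the hypotheses in the form in which~\cite{source} uses them. The printed statement there leaves out the factor $1/m$ and the gradient symbols in the sign condition, and the bound on $\|\nabla\Loss_j\|$ is introduced in the proof. The normalisation is immaterial: for $\Loss=\sum_j\Loss_j$, our proof goes through with $\mu/m$ in place of $\mu$ from \eqref{eq:main} onwards.

\noindent\textbf{Remark 2}: The proofs in~\cite{source} end with the threshold $2K\delta^2\Delta/\epsilon^4$, because their constant corresponding to $c$ is lost in the last step. The factor $c^{-2}$ in Theorem~\ref{thm:time}(a) cannot simply be deleted. Take $\Loss(w)=1-\cos6w$ and $w_0=\pi/12$, so that $K=36$, $\gamma=6$ and $\Delta=1$. The values $\epsilon=3$, $\beta_1=1/4$ and $\rho=18$ satisfy \eqref{eq:regime}, and $2K\delta^2\Delta/\epsilon^4=8/81$. That threshold would admit $T=1$, although the gradient at the starting point is $6>\epsilon$.

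\subsection{Analysis of the Constant Step Size}
\label{sec:step}
The value \eqref{eq:alpha} minimises $\frac{\Delta}{\alpha T}+\frac{K\alpha\delta^2}{2}$, and for this value
\begin{equation}
\label{eq:balance}
\frac{\Delta}{\alpha T}+\frac{K\alpha\delta^2}{2}=K\alpha\delta^2=\sqrt{\frac{2K\delta^2\Delta}{T}} .
\end{equation}
We need this identity only for Theorem~\ref{thm:time}. The proof of Theorems~\ref{thm:det} and~\ref{thm:sto} uses nothing about the step size except that $\alpha\to0$ and $\alpha T\to\infty$ as $T\to\infty$. Both theorems therefore hold for $\alpha=b/\sqrt T$ with any fixed $b>0$. The simplified step size in the experiments of~\cite{source}, which drops $\delta$ and replaces $K$ by an estimate, has this form.

\section{Conclusion and Limitations}
When the oracle agrees in sign with the true gradient, the analysis of Adam reduces to that of gradient descent with one extra error term. This term measures how much the gradient changes over the memory of the momentum, and it vanishes with the step size. This proves both convergence theorems of~\cite{source} for all values of $\beta_1$, $\beta_2$ and $\rho$.

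\textbf{Limitations}: \textbf{(i)} We inherit the bounded gradients and the strong sign condition of~\cite{de,source}. \textbf{(ii)} If \eqref{eq:regime} fails and the gradient is also not Lipschitz, our $T_0$ depends on the modulus of continuity of $\nabla\Loss$ on an explicit ball, and we claim no rate. The proofs in~\cite{source} do not apply to this case. \textbf{(iii)} We have not tried to optimise the bounds, and faster rates are known for exact gradients under two-sided smoothness~\cite{wang}.

\section*{Appendix}
\textbf{NOTE 1}: We write $\bh_t=\nabla\Loss(\bw_t)$ and $\mu=(1-\beta_1)/(\rho+\gamma)$.

\noindent\textbf{NOTE 2}: Theorem~\ref{thm:det} is the case $m=1$ of Theorem~\ref{thm:sto}, so we work in the setting of the latter. If $\Delta=0$, then $\bh_1=\mathbf{0}$ and all claims are trivial. We therefore assume $\Delta>0$.

\subsection*{A\quad Proofs}

\noindent\textbf{Proof of Theorems~\ref{thm:det} and~\ref{thm:sto}.}
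By induction, $\|\bmo_t\|\le\gamma$ and every coordinate of $\bv_t$ lies in $[0,\gamma^2]$. The diagonal entries of $\bA_t$ thus lie in $[\frac1{\rho+\gamma},\frac1\rho]$. Hence, for all $k,t$,
\[
\|\bA_t\bg_k\|\le\delta,\qquad\|\bA_t\bmo_k\|\le\delta,\qquad\|\bw_t-\bw_k\|\le|t-k|\,\alpha\delta .
\]
The sign condition gives $(\bh_k)_i(\bg_k)_i\ge0$ in every coordinate $i$. Multiplying by $(\bA_t)_{ii}$ and summing over $i$, we get
\begin{equation}
\label{eq:sign}
\ip{\bh_k}{\bA_t\bg_k}\ge\frac{\ip{\bh_k}{\bg_k}}{\rho+\gamma}\ge0\qquad\text{for all }k,t .
\end{equation}

\noindent\textbf{Descent}: Let $e_t=-\beta_1\ip{\bh_t}{\bA_t\bmo_{t-1}}$ be the error due to the old gradients. By \eqref{eq:sign} with $k=t$, we have $\ip{\bh_t}{\bA_t\bmo_t}\ge\mu\ip{\bh_t}{\bg_t}-e_t$. So \eqref{eq:smooth} gives
\[
\Loss(\bw_{t+1})\le\Loss(\bw_t)-\alpha\bigl(\mu\ip{\bh_t}{\bg_t}-e_t\bigr)+\frac{K\alpha^2\delta^2}{2}.
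\]
Since $j_t$ is independent of $\bw_t$, we have $\E\ip{\bh_t}{\bg_t}=\E\|\bh_t\|^2$. Take expectations, sum over $t\le n$ and use $\Loss(\bw_{n+1})\ge\Loss(\bw^*)$. For every $1\le n\le T$ this yields
\begin{equation}
\label{eq:main}
\frac1n\sum_{t=1}^n\E\bigl[\mu\|\bh_t\|^2-e_t\bigr]\le\frac{\Delta}{\alpha n}+\frac{K\alpha\delta^2}{2}.
\end{equation}

\noindent\textbf{Upper bound on $e_t$}: By \eqref{eq:sign} again,
\[
-\ip{\bh_t}{\bA_t\bg_k}\le\ip{\bh_k-\bh_t}{\bA_t\bg_k}\le\delta\|\bh_t-\bh_k\| .
\]
As $\beta_1\bmo_{t-1}=(1-\beta_1)\sum_{\ell=1}^{t-1}\beta_1^{\ell}\bg_{t-\ell}$, it follows that
\begin{equation}
\label{eq:error}
e_t\le\delta(1-\beta_1)\sum_{\ell=1}^{t-1}\beta_1^{\ell}\,\|\bh_t-\bh_{t-\ell}\| .
\end{equation}

\noindent\textbf{Choice of $n$}: Put $R=2\Delta/(\mu\epsilon^2)$. Let $B$ be the closed ball of radius $R\delta$ about $\bw_1$, and let
\[
\omega(r)=\sup\bigl\{\|\nabla\Loss(\bx)-\nabla\Loss(\by)\|:\ \bx,\by\in B,\ \|\bx-\by\|\le r\bigr\}.
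\]
None of these depends on $T$. The gradient is continuous (Lemma~\ref{lem:cont} below) and $B$ is compact, so $\omega$ is bounded and $\omega(r)\to0$ as $r\to0$.

Take $n=\lceil R/\alpha\rceil$. Since $\alpha T\to\infty$, we have $n\le T$ for all large $T$. Since $(n-1)\alpha\delta\le R\delta$, the points $\bw_1,\dots,\bw_n$ lie in $B$ on every sample path. Then \eqref{eq:main} and \eqref{eq:error} give
\[
\mu\min_{1\le t\le n}\E\|\bh_t\|^2\le\frac{\mu\epsilon^2}{2}+\frac{K\alpha\delta^2}{2}+\delta\sum_{\ell\ge1}\beta_1^{\ell}\,\omega(\ell\alpha\delta).
\]
As $T\to\infty$ we have $\alpha\to0$, so the last two terms tend to zero, the series by dominated convergence. For all large $T$, some $t\le T$ therefore satisfies $(\E\|\bh_t\|)^2\le\E\|\bh_t\|^2\le\epsilon^2$. \qed

\medskip
The continuity used above is a standard fact, which we prove for completeness.

\begin{lemma}
\label{lem:cont}
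Under \textbf{SC}, $\nabla\Loss$ is continuous.
\end{lemma}
\begin{proof}
Let $\bx_k\to\bx$, and let $\bp$ be any cluster point of the bounded sequence $\nabla\Loss(\bx_k)$. Passing to the limit in \eqref{eq:smooth} shows that
\[
\by\mapsto\Loss(\bx)+\ip{\bp}{\by-\bx}+\frac K2\|\by-\bx\|^2-\Loss(\by)
\]
is non-negative. This function vanishes at $\bx$, so its gradient there, $\bp-\nabla\Loss(\bx)$, is zero. Hence $\nabla\Loss(\bx_k)\to\nabla\Loss(\bx)$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:time}.}
We use \eqref{eq:main} with $n=T$. Its right-hand side is then given by \eqref{eq:balance}.

(a) For $T\ge2K\delta^2\Delta/(c^2\epsilon^4)$, that right-hand side is at most $c\epsilon^2$. By Cauchy--Schwarz, $e_t\le\beta_1\delta\|\bh_t\|$. So there is a $t$ for which $x=\E\|\bh_t\|$ satisfies
\[
x(\mu x-\beta_1\delta)\le\E\bigl[\mu\|\bh_t\|^2-e_t\bigr]\le c\epsilon^2=\epsilon(\mu\epsilon-\beta_1\delta).
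\]
Both factors on the left are positive and strictly increasing for $x\ge\epsilon$, so $x\le\epsilon$.

(b) Now $\|\bh_t-\bh_{t-\ell}\|\le K\ell\alpha\delta$. Since $\sum_{\ell\ge1}\ell\beta_1^\ell=\beta_1/(1-\beta_1)^2$, inequality \eqref{eq:error} gives $e_t\le K\alpha\delta^2\beta_1/(1-\beta_1)$. Therefore
\[
\frac1T\sum_{t=1}^T\E\|\bh_t\|^2\le\frac{K\alpha\delta^2}{\mu(1-\beta_1)}=\frac{\rho+\gamma}{(1-\beta_1)^2}\sqrt{\frac{2K\delta^2\Delta}{T}} .
\]
The left-hand side is at least $\min_t(\E\|\bh_t\|)^2$, and taking square roots gives the claim. \qed

\end{document}
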